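# A Short Proof of the Latent Anomaly Detection Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound for latent anomaly detection of Görnitz, Braun and Kloft (2015). The proof follows the smallest empirical loss among the bad hypotheses while linear noise is exchanged for data, one point at a time. It needs no symmetrization, contraction theorem or lemma on maxima of function classes, and the only result it cites is McDiarmid's inequality. It yields the original bound, with a smaller leading term, under the condition on the range of the loss that the original proof uses. The hinge and logistic losses satisfy this condition. The printed statement omits it, and we show that at extremely high confidence it cannot be dropped.

## 1. Introduction

Anomaly detectors are trained on unlabeled data, so their quality is hard to validate and guarantees on their generalization are valuable. A standard detector is the one-class support vector machine (Schölkopf et al., 2001). Görnitz et al. (2015) extended it to inputs with hidden structure, such as genomic sequences, by scoring each input at its best latent state. Their main result (Theorem 3 there) says that the learned detector has excess risk $O(1/\sqrt n)$, although the training problem is non-convex.

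The known proofs pass through Rademacher complexity. The original one invokes a risk bound of Bartlett & Mendelson (2002), which rests on concentration, symmetrization and contraction. It then removes the latent variable by a lemma on maxima of function classes (Mohri et al., 2012), which uses contraction again. The shortest route we know of treats the loss and the maximum together by vector contraction (Maurer, 2016; Cortes et al., 2016). It still reduces the excess risk to a uniform deviation, symmetrizes with a ghost sample, and then needs an induction over the sample for the contraction inequality. In structured prediction, longer arguments based on covering numbers give a logarithmic dependence on the number of labels (Mustafa et al., 2021).

In this paper, we show that a single induction suffices if it is run on the empirical loss itself. We minimize over the *bad* hypotheses only, those whose excess risk exceeds $\eta$. A minimizer computed without the $i$th point is bad and independent of that point, so on average it pays at least $\eta$ there. Switching to another hypothesis saves no more than it would under linear noise. Summing over $i$ shows that every bad hypothesis is likely to lose to the optimal one on the sample.

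Several ingredients are borrowed. Restricting attention to bad hypotheses is classical (Blumer et al., 1987). Replacing one summand at a time is how Meir & Zhang (2003) prove contraction, and the doubly indexed signs are those of Maurer (2016) and Cortes et al. (2016). Potentials that combine past losses with a random future are known in online learning as *random playout* (Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012). Ours is closest in form to the one used for convex losses by Block et al. (2022) and Haghtalab et al. (2022), and its minimizer is a perturbed leader (Kalai & Vempala, 2005). Our contribution is to apply this potential to the bad set, which removes the symmetrization stage and reduces the inductive step to comparing one minimizer with one competitor.

Section 2 fixes the setting. Section 3 states the bound and relates it to the original, Section 4 specializes it to hidden Markov models, and Section 5 concludes. The proofs are in the supplementary material, where Part A contains the whole proof of the main theorem.

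## 2. Latent Anomaly Detection

Let $X,X_1,\dots,X_n$ be i.i.d. inputs in $\mathcal X$. We are given a finite latent space $\mathcal Z$, a prior weight $\delta:\mathcal Z\to\mathbb R$, and a joint feature map $\Psi:\mathcal X\times\mathcal Z\to\mathcal H$ into a Hilbert space. As usual, $\mathcal H$ is separable and $\Psi$ is measurable. Put $A:=\max_z|\delta(z)|$ and $B:=\sup_{x,z}\|\Psi(x,z)\|<\infty$. The hypotheses are
$$f_w(x):=1-\max_{z\in\mathcal Z}\big(\langle w,\Psi(x,z)\rangle+\delta(z)\big),\qquad w\in W:=\{w\in\mathcal H:\|w\|\le C\}.$$

**Problem 1** (LATENT EMPIRICAL RISK MINIMIZATION). *For an $L$-Lipschitz loss $l:\mathbb R\to\mathbb R$, minimize $\sum_{i=1}^n l(f_w(X_i))$ over $w\in W$.*

Let $\hat f=f_{\hat w}$ be any solution, and let $f^*$ minimize the risk $E\,l(f):=E\,l(f(X))$ over the same class. We define the *excess loss* and its largest magnitude by
$$h_w(x):=l(f_w(x))-l(f^*(x)),\qquad D:=\sup_{w\in W,\;x\in\mathcal X}|h_w(x)|.$$
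Two maxima differ by at most the largest difference of their terms. Hence, for $v,w\in W$,
$$|h_w(x)-h_v(x)|\le L\max_{z\in\mathcal Z}|\langle w-v,\Psi(x,z)\rangle|.\tag{1}$$
In particular, $D\le 2LBC$.

## 3. Theoretical Analysis

### 3.1. Generalization Bound

**Theorem 2** (EXCESS RISK OF LATENT ANOMALY DETECTION). *Let $l$ be $L$-Lipschitz and $0<\epsilon<1$. With probability at least $1-\epsilon$, every solution of Problem 1 satisfies*
$$E\,l(\hat f)-E\,l(f^*)\le 2LBC\sqrt{\frac{|\mathcal Z|}{n}}+D\sqrt{\frac{2\log(1/\epsilon)}{n}}.\tag{2}$$

*Proof.* See Supplementary Material A. □

**Remark 1.** Vector contraction also gives the order $\sqrt{|\mathcal Z|/n}$, so the rate is not new. Our proof shares two steps with that route, McDiarmid's inequality and a second-moment computation. Everything else in that route is replaced by Lemma 1, which we prove from first principles.

### 3.2. Relation to the Original Statement

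For non-negative $L$-Lipschitz losses, Görnitz et al. (2015) state that, with probability at least $1-\epsilon$,
$$E\,l(\hat f)-E\,l(f^*)\le 8L\frac{1+A+BC|\mathcal Z|}{\sqrt n}+L(1+A+BC)\sqrt{\frac{2\log(2/\epsilon)}{n}}.\tag{3}$$
The last step of their proof takes the incurred losses to lie in $[0,L(1+A+BC)]$. This is true for the hinge loss of their method, but it does not follow from non-negativity and the Lipschitz property. Part (a) below covers every case in which that step is valid.

**Corollary 3** (ORIGINAL BOUND). *Let $l$ be $L$-Lipschitz. Inequality (3) holds with probability at least $1-\epsilon$ in each of the following cases.*

*(a) The values $l(f_w(x))$ lie in an interval of length $L(1+A+BC)$, and $\epsilon$ is arbitrary. This includes every non-negative loss with $l(0)=0$, and the logistic loss.*

*(b) The loss is arbitrary and $\epsilon\ge e^{-18|\mathcal Z|^2}$.*

*In all remaining cases, (3) holds with its second term doubled.*

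The remaining cases do require a correction, and the exponent in (b) has the right order.

**Proposition 4** (NECESSITY OF A RANGE CONDITION). *Let $l(t)=\max(0,1+t)$. For every $\mathcal Z$ there is an instance of Problem 1 in which, for all odd $n>14400|\mathcal Z|^2$, inequality (3) with $\epsilon=2e^{-0.18n}$ fails with probability greater than $\epsilon$.*

Both statements are proved in Supplementary Material B.

## 4. Hidden Markov Anomaly Detection

The hidden Markov detector of Görnitz et al. (2015) uses the hinge loss $l(t)=\max(0,t)$, so Corollary 3(a) gives (3) for it at every confidence level. Its inputs are sequences $x=(x^1,\dots,x^T)$, and its latent space is $\mathcal Z=\mathcal Y^T$. Its feature map can be written as
$$\Psi(x,z)=\sum_{t=1}^T\psi_t(x,z^t,z^{t-1}),\qquad \psi_t(x,y,y'):=\big(\mathbf 1[t\ge2]\,e_{y,y'},\ e_y\otimes\phi(x^t)\big).$$
Here $e_{y,y'}$ and $e_y$ are standard basis vectors, $\phi$ is a feature map for single observations, and $z^0$ is any fixed state.

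Although $|\mathcal Z|$ is exponential in $T$, a different choice of noise in the same proof gives a polynomial bound. Its order matches the factor graph bounds of Cortes et al. (2016).

**Corollary 5** (HIDDEN MARKOV BOUND). *Suppose $\|\phi(\cdot)\|\le R$. With probability at least $1-\epsilon$, every solution of Problem 1 for the hidden Markov detector satisfies*
$$E\,l(\hat f)-E\,l(f^*)\le 2CT|\mathcal Y|\sqrt{\frac{1+R^2}{n}}+(1+A+BC)\sqrt{\frac{2\log(1/\epsilon)}{n}}.$$

*Proof.* See Supplementary Material C. □

## 5. Conclusion

We derived the generalization bound for latent anomaly detection from one telescoping sum and one application of McDiarmid's inequality. We also made explicit the range condition on which the original constants depend. The loss, the prior and the latent maximization enter the telescoping argument only through (1), so it applies to any model with that Lipschitz property.

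# Supplementary Material

## A. Proofs of Results in Section 3.1

We use the inequality of McDiarmid (1989) in the following form. If a measurable function $M$ of $n$ independent variables changes by at most $c$ whenever one variable is changed, then $P(M\le EM-t)\le\exp(-2t^2/(nc^2))$ for all $t>0$.

*Proof of Theorem 2.* Let $\eta$ be the right-hand side of (2), and let $G:=\{w\in W:Eh_w(X)>\eta\}$ be the set of bad hypotheses. We may assume that $G$ is non-empty, and so $D>0$. Put
$$M:=\inf_{w\in G}\sum_{i=1}^n h_w(X_i).$$
On the sample, $\hat f$ does at least as well as $f^*$, so $\hat w\in G$ implies $M\le0$. By Lemma 1 below, $EM\ge t:=D\sqrt{2n\log(1/\epsilon)}$. Changing one $X_i$ changes $M$ by at most $2D$. Hence $P(M\le 0)\le \exp(-t^2/(2nD^2))=\epsilon$. □

**Lemma 1.** *Let $G\subseteq W$ be non-empty, with $Eh_w(X)\ge\eta$ for all $w\in G$. Then*
$$E\inf_{w\in G}\sum_{i=1}^n h_w(X_i)\ \ge\ n\eta-2LBC\sqrt{n|\mathcal Z|}.$$

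*Proof.* We may take $G$ finite. Indeed, $h_w(x)$ is bounded and continuous in $w$, so the general case follows by bounded convergence along the initial segments of a dense sequence in $G$.

*The noise.* Let $\sigma_{iz}$ be independent uniform signs, independent of the sample, and put
$$V_i:=2L\sum_{z\in\mathcal Z}\sigma_{iz}\Psi(X_i,z).$$
Write $E_i$ for the expectation over the signs in $V_i$ only. Since $E_i[\sigma_{iz}V_i]=2L\Psi(X_i,z)$, we have
$$\tfrac12E_i|\langle a,V_i\rangle|\ge L\max_z|\langle a,\Psi(X_i,z)\rangle|\qquad\text{for all }a\in\mathcal H.\tag{A.1}$$
Together with $E_iV_i=0$ and (1), this gives, for all $v,w\in G$,
$$E_i\min\{\langle v,V_i\rangle,\langle w,V_i\rangle\}=-\tfrac12E_i|\langle w-v,V_i\rangle|\le h_w(X_i)-h_v(X_i).\tag{A.2}$$

*The exchange.* For $0\le i\le n$, define
$$M_i:=\min_{w\in G}\Big(\sum_{j\le i}h_w(X_j)+\sum_{j>i}\langle w,V_j\rangle\Big).$$
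Fix $i\ge1$. Let $u(w):=\sum_{j<i}h_w(X_j)+\sum_{j>i}\langle w,V_j\rangle$ be the part common to $M_{i-1}$ and $M_i$. Let $v$ minimize $u$ over $G$, with ties broken in a fixed order. Neither $u$ nor $v$ depends on $X_i$ or on the signs in $V_i$.

For any $w\in G$, both $v$ and $w$ are candidates in the minimum $M_{i-1}$, and $u(v)\le u(w)$. Therefore
$$M_{i-1}\le u(w)+\min\{\langle v,V_i\rangle,\langle w,V_i\rangle\}.$$
Applying $E_i$, using (A.2), and then minimizing over $w$ gives
$$E_iM_{i-1}\le M_i-h_v(X_i).$$
As $v$ lies in $G$ and is independent of $X_i$, we have $Eh_v(X_i)\ge\eta$. Thus $EM_i\ge EM_{i-1}+\eta$, and summing over $i$ yields $EM_n\ge n\eta+EM_0$.

Finally, by Cauchy–Schwarz and the orthogonality of the signs,
$$EM_0\ge-C\Big(E\Big\|\sum_{j=1}^nV_j\Big\|^2\Big)^{1/2}\ge-2LBC\sqrt{n|\mathcal Z|}.\qquad\square$$

## B. Proofs of Results in Section 3.2

*Proof of Corollary 3.* Put $K:=1+A+BC$, so that $|f_w(x)|\le K$.

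(a) Here $D\le LK$, so each term of (2) is at most the corresponding term of (3). A non-negative loss with $l(0)=0$ maps $[-K,K]$ into $[0,LK]$. The logistic loss $l(t)=\log(1+e^t)$ is increasing, has $L=1$, and satisfies $l(K)-l(-K)=K$.

(b) Here $s:=\sqrt{2\log(1/\epsilon)}\le6|\mathcal Z|$. Since $D\le2LBC$, the right-hand side of (2) is at most
$$\frac{LBC\,(2\sqrt{|\mathcal Z|}+2s)}{\sqrt n}\le\frac{LBC\,(8|\mathcal Z|+s)}{\sqrt n},$$
which is at most that of (3).

The last assertion follows from (2) and $D\le2LBC\le 2LK$. □

*Proof of Proposition 4.* Take $\mathcal X=\{-1,1\}$ with $P(X=1)=3/4$, and let $\mathcal H=\mathbb R$, $\Psi(x,z)=x$, $\delta=0$ and $C=2$. Then $L=B=1$, $A=0$, and $l(f_w(x))=2-wx$ for $|w|\le2$. The risk $2-w/2$ is minimized at $w=2$.

Write $n=2m+1$. If exactly $m$ sample points equal $1$, then $\hat w=-2$ and the excess risk is $2$. Since $\binom nm\ge2^n/(n+1)$ and $\log(4/3)<0.3$, this event has probability
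$$\binom nm\frac{3^m}{4^n}\ge\frac{(3/4)^m}{2(n+1)}\ge\frac{e^{-0.15n}}{2(n+1)}>2e^{-0.18n}=\epsilon.$$
The strict inequality holds because $e^{0.03n}>4(n+1)$ for $n\ge300$. On the other hand, the right-hand side of (3) equals
$$\frac{8(1+2|\mathcal Z|)}{\sqrt n}+3\cdot0.6,$$
which is less than $2$ because $\sqrt n>120|\mathcal Z|$. □

## C. Proofs of Results in Section 4

*Proof of Corollary 5.* Here $L=1$ and $D\le 1+A+BC$. In the proof of Lemma 1, use instead
$$V_i:=2T\sum_{y,y'\in\mathcal Y}\sigma_{iyy'}\,\psi_{\tau_i}(X_i,y,y'),$$
where $\tau_i$ is uniform on $\{1,\dots,T\}$, and all positions, signs and inputs are independent. Let $E_i$ average over $\tau_i$ and the signs in $V_i$. Then $E_iV_i=0$. Applying the argument for (A.1) at each value of $\tau_i$ gives
$$\tfrac12E_i|\langle a,V_i\rangle|\ge\sum_{t=1}^T\max_{y,y'}|\langle a,\psi_t(X_i,y,y')\rangle|\ge\max_z|\langle a,\Psi(X_i,z)\rangle|.$$
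So (A.1) and (A.2) hold, and the exchange step is unchanged.

The $V_i$ are independent and centered, with $E\|V_i\|^2\le4T^2|\mathcal Y|^2(1+R^2)$. Hence $EM_0\ge-2CT|\mathcal Y|\sqrt{n(1+R^2)}$. The proof of Theorem 2 now applies with $\eta$ equal to the claimed bound. □
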